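\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{assume}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Noise Thresholds for Rank One Determinable Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The completion of a rank one determinable tensor is known to be stable when the noise is sufficiently small. We determine how small the noise must be for efficient completion over the complex field. For order $m\ge3$, dimension $n$, and patterns with condition number at most $n^\gamma$, $0<\gamma\le1$, the threshold is $n^{-(m-2+\gamma)}$ for bounded noise and $n^{-(m-5/2+\gamma)}$ for Gaussian noise. Below it, one linear program completes the tensor. Above it, even a correlated estimate would solve the learning with errors problem, although the data still determine the tensor accurately. We also find the exact worst condition number of a determinable pattern, and show that computing a best fit at noise level $\eps$ takes time $\exp(\Theta(n\eps^{1/(m-1)}))$, up to polynomial factors, under the exponential time hypothesis.
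\end{abstract}

\keywords{tensor, completion, determinability, noise threshold, condition number, learning with errors}
\subjclass[2020]{15A69, 65F35, 68Q17}

\maketitle

\section{Introduction}

Let $\mc X=u_1\otimes\cdots\otimes u_m$ be a rank one tensor in $\C^{n_1\times\cdots\times n_m}$ with no zero entries. In the \emph{rank one completion problem} we are given approximations of its entries on a \emph{pattern} $\Omega\subseteq[n_1]\times\cdots\times[n_m]$, and we want to recover $\mc X$. We measure errors entry by entry and in relative terms, using
\[
\dist(z,w)\coloneqq\frac1{2\pi}\max\big\{\big|\log|z/w|\big|,\ |\arg(z/w)|\big\},
\qquad z,w\in\C\setminus\{0\}.
\]
For tensors, $\dist_\Omega$ is the maximum of this distance over $\Omega$, and $\dist_\infty$ is its maximum over all entries. The \emph{condition number} $\kappa(\Omega)$ is the least $\kappa\in[1,\infty]$ such that
\begin{equation}\label{eq:kappa}
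\dist_\infty(\mc X,\mc Y)\le\kappa\,\dist_\Omega(\mc X,\mc Y)
\end{equation}
for all rank one tensors $\mc X,\mc Y$ without zero entries. If the noise is at most $\eps$, then every rank one tensor that fits the data within $\eps$ is within $2\kappa\eps$ of $\mc X$. So the data determine $\mc X$ accurately whenever $\kappa\eps$ is small. Finding such a fit efficiently is a separate question.

The geometry of rank one completion is studied in \cite{kahle,kiraly}, and methods for cubic tensors are given in \cite{nie,zhou}. For matrices, Cosse and Demanet \cite{cosse} prove a stability bound with the factor $(n_1+n_2)^{7/2}$ for a semidefinite relaxation. For higher orders, Cifuentes and Li \cite{cifuentes} introduce several propagation conditions on $\Omega$, and prove an error bound linear in the noise under the strongest one, SR-propagation. Zhang, Dumitriu and Nie \cite{zdn} introduce \emph{rank one determinable} tensors, whose modes can be removed one at a time by solving linear systems attached to flattenings. Under additional spectral hypotheses, they prove that their recursive algorithm is stable when the noise is sufficiently small \cite[Theorem~5.1]{zdn}. The admissible noise level is not quantified there. This paper asks:
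\begin{center}
\emph{How much noise does determinability allow an efficient algorithm to tolerate?}
\end{center}

The field matters. The results of \cite{zdn} are stated for real tensors, but the definition applies to complex ones without change. Over $\R$, small relative noise preserves signs. The signs then solve a linear system over $\mathbb F_2$, and the logarithms of the magnitudes enter linearly \cite{cifuentes,gomez,singh}. Hence a best fit can be computed in polynomial time on \emph{every} pattern. Over $\C$, the phases are known only modulo $2\pi$, and this argument fails. We show that determinability is then a real computational resource, and we measure it.

The closest lower bound we know is due to Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{bbtv}. They derive hardness of noisy tensor completion from the learning with errors (LWE) problem, for random patterns, growing order $m$, and rank $2^{m-1}$. Our lower bounds hold for rank one and every fixed order $m\ge3$, and they match an algorithm.

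\subsection*{Contributions}
We consider two noise models. In the \emph{bounded model}, each observation is within distance $\eps$ of the true entry. In the \emph{Gaussian model}, each entry is multiplied by $\exp(2\pi(e'+\sqrt{-1}\,e))$, where all the $e,e'$ are independent $\mc N(0,\eps^2)$ variables. The order $m$ is fixed. Our results are as follows.

\begin{itemize}
\item Every determinable pattern has $\kappa\le2n_2\cdots n_m-1$, where mode $1$ is the mode that remains at the end of the recursion. This bound is attained, over $\R$ and over $\C$ (Theorem~\ref{thm:kappa} and Example~\ref{ex:counter}).

\item For $m\ge3$ and determinable $\Omega\subseteq[n]^m$, the threshold for polynomial time completion is given in Table~\ref{tab}, up to a factor $n^{\delta}$ for any $\delta>0$. Below it, the completion error tends to zero (Theorem~\ref{thm:alg}). Above it, no polynomial time algorithm always finds a rank one tensor with constant correlation to $\mc X$, assuming that LWE is hard (Theorem~\ref{thm:lwe}). For $\gamma\le1$, the product $\kappa\eps$ is still polynomially small at the threshold.

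\item On determinable patterns, a best fit with residual at most $\eps$ can be computed in time $2^{O(n\eps^{1/(m-1)})}n^{O(1)}$. The exponent is optimal under the exponential time hypothesis (Theorems~\ref{thm:branch} and~\ref{thm:eth}).

\item Determinability cannot be replaced by unique completability, or even by the S-propagation condition of \cite{cifuentes}. Under the LWE assumption, no inverse polynomial noise level can be tolerated on all well conditioned patterns of that kind (Theorem~\ref{thm:S}).
\end{itemize}

\begin{table}[htb]
\caption{Noise thresholds for determinable patterns.}\label{tab}
\begin{tabular}{lcc}
\toprule
condition number & bounded noise & Gaussian noise\\
\midrule
$\kappa\le n^\gamma$, $0<\gamma\le1$ & $n^{-(m-2+\gamma)}$ & $n^{-(m-5/2+\gamma)}$\\
unrestricted & $n^{-(m-1)}$ & $n^{-(m-3/2)}$\\
\bottomrule
\end{tabular}
\end{table}

The exponents have a simple source. Each of the modes $3,\ldots,m$ can multiply an error by about $n$, even in a well conditioned pattern. Only the factor contributed by mode $2$ is controlled by $\kappa$. Independent noise saves a factor $\sqrt n$ in the first step of the recursion and nothing afterwards.

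Section~\ref{sc:pat} describes determinability in terms of graphs. Section~\ref{sc:alg} gives the algorithm and the bound on $\kappa$. Section~\ref{sc:time} treats the tradeoff between noise and running time, and Section~\ref{sc:lwe} proves hardness on well conditioned patterns.

\subsection*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\T=\R/\Z$. For $t\in\T$, its representative in $(-\frac12,\frac12]$ is $\langle t\rangle$, and $|t|\coloneqq|\langle t\rangle|$. For an array $X$ with values in $\R$ or $\T$, we let $|X|_\Omega$ and $|X|_\infty$ be the maximum of $|X(i)|$ over $\Omega$ and over all indices. The possible values of the $k$th index are the \emph{labels} of mode $k$, and we name them freely. A pattern is \emph{full} if every label occurs in it. Algorithms receive log-moduli and phases as rational numbers, and polynomial time refers to $n$ and the input length. As is customary, we ignore the rounding of Gaussian variables to polynomially many bits.

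\section{Rank one determinable patterns}\label{sc:pat}

Call an array \emph{additive} if it has the form
\[
X(i_1,\ldots,i_m)=x_1(i_1)+\cdots+x_m(i_m).
\]
Write a tensor without zero entries as $\exp(2\pi(X'+\sqrt{-1}\,X))$, with $X'$ real and $X$ valued in $\T$. It has rank one exactly when $X'$ and $X$ are both additive. Thus minimizing $\dist_\Omega$ splits into two independent problems. The one for $X'$ is a linear program on every pattern.

A small multiple of a real additive array is also an additive $\T$-valued array with the same absolute values. Hence $\kappa(\Omega)$ is the least $\kappa$ such that
\begin{equation}\label{eq:kappaT}
|X|_\infty\le\kappa|X|_\Omega\quad\text{for all additive $\T$-valued }X.
\end{equation}
From now on we work with phases only. The data form a map $A:\Omega\to\T$, and we set
\[
\operatorname{opt}(A)\coloneqq\min_{Y\text{ additive}}|A-Y|_\Omega .
\]

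\begin{example}
The array $\left[\begin{smallmatrix}0&1/3\\1/3&2/3\end{smallmatrix}\right]$ is additive over $\T$. Its representatives $\left[\begin{smallmatrix}0&1/3\\1/3&-1/3\end{smallmatrix}\right]$ are not additive over $\R$. So taking logarithms does not linearize the problem, even without noise.
\end{example}

We recall \cite[Definitions~2.1 and~3.1]{zdn}. The $k$th flattening of $\mc X$ has columns $j\in[n_k]$, and its rows $\iota$ are the tuples of the other indices. Take one unknown $x_\iota$ for each row that contains an observed entry. The flattening is \emph{extractable} if the system
\begin{equation}\label{eq:extract}
\mc X_{\iota j}\,x_{\iota'}-\mc X_{\iota'j}\,x_\iota=0
\qquad\text{for all observed }(\iota,j),(\iota',j)
\end{equation}
has a one-dimensional solution space. The pair $(\mc X,\Omega)$ is \emph{rank one determinable} if some flattening is extractable and, when $m\ge3$, the solution is a rank one determinable partial tensor of order $m-1$.

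For $k\in S\subseteq[m]$, let $H(S,k)$ be the following graph on $[n_k]$. Two labels $j,j'$ are adjacent if there are $\omega,\omega'\in\Omega$ that agree on $S\setminus\{k\}$ and have $\omega_k=j$, $\omega'_k=j'$. We call $(\omega,\omega')$ a \emph{witness} of this edge.

\begin{defi}
A full pattern is determinable if, after a permutation of the modes, the graphs $H_k\coloneqq H([k],k)$ are connected for $k=2,\ldots,m$.
\end{defi}

\begin{prop}\label{prop:order}
Let $\Omega$ be full, and let $\mc X$ have rank one and no zero entries.
\begin{enumerate}[(i)]
\item The pair $(\mc X,\Omega)$ is rank one determinable if and only if $\Omega$ is determinable.
\item In that case, a suitable order of the modes can be found in polynomial time.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The substitution $x_\iota=z_\iota\prod_{l\ne k}(u_l)_{\iota_l}$ turns \eqref{eq:extract} into $z_\iota=z_{\iota'}$. So the dimension of the solution space is the number of components of the bipartite graph of observed rows and columns. This is also the number of components of $H([m],k)$. If that graph is connected, the solution is a multiple of $\bigotimes_{l\ne k}u_l$, restricted to the projection of $\Omega$. Now use induction on $m$.

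(ii) Start with $S=[m]$. While $|S|\ge2$, remove any $k$ for which $H(S,k)$ is connected, and give it position $|S|$ (computed before the removal). Such a $k$ always exists. Indeed, fix a valid order and let $k$ be the last element of $S$ in it. Then $H(S,k)$ contains the connected graph $H_k$ of that order.
\end{proof}

We sometimes \emph{pad} a pattern by a new label $j$ in mode $k$. This means adding one entry, obtained from some $\omega\in\Omega$ by replacing $\omega_k$ with $j$. Padding preserves determinability. It also preserves $\operatorname{opt}(A)$, whatever the new datum is.

\section{A polynomial time algorithm for small noise}\label{sc:alg}

The algorithm has two stages. The first follows the recursion of \cite{zdn}, with singular vectors replaced by classical propagation along spanning trees (see \cite{cosse,kiraly}). It is used to resolve the ambiguity modulo $1$. The second stage solves a real linear program.

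\begin{alg}\label{alg}
Let $\Omega$ be determinable and let $A:\Omega\to\T$.
\begin{enumerate}
\item[Step 1] Order the modes by Proposition~\ref{prop:order}. For $k\ge2$, choose a breadth first spanning tree $T_k$ of $H_k$ with root $r_k$, and fix a witness for each of its edges.
\item[Step 2] For $k=m,m-1,\ldots,2$, set $y_k(r_k)=0$. If $j'$ is a child of $j$, with witness $(\omega,\omega')$, set
\[
y_k(j')=y_k(j)+A(\omega')-A(\omega)-\sum_{l>k}\big(y_l(\omega'_l)-y_l(\omega_l)\big).
\]
\item[Step 3] For each $j\in[n_1]$, fix $\omega\in\Omega$ with $\omega_1=j$, and set $y_1(j)=A(\omega)-\sum_{l\ge2}y_l(\omega_l)$. Let $Y_0$ be the additive array defined by $y_1,\ldots,y_m$.
\item[Step 4] Find a real additive $W$ minimizing $\big|\langle A-Y_0\rangle-W\big|_\Omega$. Output $Y=Y_0+W \bmod 1$.
\end{enumerate}
\end{alg}

Put $h_k\coloneqq1+\operatorname{diam}T_k$, so that $h_k\le n_k$. Suppose that $A=X+e\bmod1$, where $X$ is additive and $e$ is real. Let $z_1,\ldots,z_m$ be the result of running Steps 2 and 3 over $\R$ on the data $e$, and let $Z$ be their additive array. Define
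\[
E_k\coloneqq2|e|_\Omega+\sum_{l=k}^m(\max z_l-\min z_l),\qquad 2\le k\le m+1.
\]

\begin{lemma}\label{lem:prop}
With this notation, the following hold.
\begin{enumerate}[(i)]
\item $E_k\le h_kE_{k+1}$ for $2\le k\le m$.
\item $Y_0=X+Z\bmod1$. Moreover, $|Z|_\infty\le E_2-|e|_\Omega$ and $|e-Z|_\Omega\le E_2$.
\item If $E_2<\frac12$, then $|A-Y|_\Omega\le|e|_\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Along an edge of $T_k$, the value of $z_k$ changes by at most $E_{k+1}$. Hence $\max z_k-\min z_k\le(h_k-1)E_{k+1}$.

(ii) Moving constants into $x_1$, we may assume that $x_k(r_k)=0$ for $k\ge2$. Steps 2 and 3 are $\Z$-linear in the data, and on the data $X|_\Omega$ they return $x_1,\ldots,x_m$. So $y_k=x_k+z_k\bmod1$. Given an index $i$, let $\omega$ be the entry chosen for $i_1$ in Step 3. Then
\begin{equation}\label{eq:Z}
Z(i)=e(\omega)+\sum_{l\ge2}\big(z_l(i_l)-z_l(\omega_l)\big),
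\end{equation}
which gives both bounds.

(iii) By (ii), we have $\langle A-Y_0\rangle=e-Z$ on $\Omega$. So $W=-Z$ has objective value $|e|_\Omega$ in Step 4. Finally, $|A-Y|_\Omega$ is at most the optimal value.
\end{proof}

\begin{theorem}\label{thm:kappa}
If $\Omega$ is determinable, then
\[
h_2-2\ \le\ \kappa(\Omega)\ \le\ 2h_2\cdots h_m-1\ \le\ 2n_2\cdots n_m-1.
\]
\end{theorem}

\begin{proof}
Let $X$ be additive. Apply Lemma~\ref{lem:prop} with $A=0$ and $e=-\langle X\rangle$. Then $Y_0=0$, so $|X|_\infty\le|Z|_\infty\le(2h_2\cdots h_m-1)|X|_\Omega$.

For the lower bound, let $\rho(j)$ be the distance from $r_2$ to $j$ in $H_2$, and let $R=\max\rho$. Then $h_2\le2R+1$. The labels of mode $2$ that occur together with a given $a\in[n_1]$ form a clique of $H_2$. On this clique, $\rho$ takes values in $\{\rho'(a),\rho'(a)+1\}$, where $\rho'(a)$ is its minimum there. For small $t>0$, put
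\[
X(i)=t\big(2\rho(i_2)-2\rho'(i_1)-1\big).
\]
This additive array equals $\pm t$ on $\Omega$. It equals $(2R-1)t$ when $\rho'(i_1)=0$ and $\rho(i_2)=R$. Hence $\kappa\ge2R-1\ge h_2-2$.
\end{proof}

\begin{example}\label{ex:counter}
The upper bound is attained by a counter with carries. Use the labels $0,\ldots,n_k-1$ in mode $k$, and let $n_1=1+\sum_{k\ge2}(n_k-1)$. Observe $(0,\ldots,0)$. For each $k\ge2$ and $1\le j<n_k$, take a new label $a$ of mode $1$ and observe
\[
(a,0,\ldots,0,j-1,n_{k+1}-1,\ldots,n_m-1),\qquad(a,0,\ldots,0,j,0,\ldots,0),
\]
with $j-1$ and $j$ in position $k$. These pairs witness a spanning path of $H_k$, so the pattern is determinable. Put $w_k=n_{k+1}\cdots n_m$ and
\[
x_k(j)=2tw_kj,\qquad x_1(a)=t-2tw_kj,\qquad x_1(0)=t.
\]
Since $\sum_{l>k}w_l(n_l-1)=w_k-1$, every observed entry equals $\pm t$. On the other hand,
\[
X(0,n_2-1,\ldots,n_m-1)=(2n_2\cdots n_m-1)t.
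\]
Using $X$ as log-moduli gives the same ratio for positive real tensors. After padding, we see that the largest condition number of a determinable pattern in $[n]^m$ is $\Theta(n^{m-1})$.
\end{example}

\begin{theorem}\label{thm:alg}
Let $\Omega\subseteq[n]^m$ be determinable, let $\kappa=\kappa(\Omega)$, and let $A=X+e\bmod1$ with $X$ additive.
\begin{enumerate}[(i)]
\item Suppose that $|e|_\Omega\le\eps$ and $4\eps\,n^{m-2}\min\{n,\kappa+2\}<1$. Then Algorithm~\ref{alg} returns a global minimizer $Y$ of $|A-Y|_\Omega$, and $|Y-X|_\infty\le2\kappa\eps$.
\item Suppose that $m\ge3$ and that the $e(\omega)$ are independent $\mc N(0,\eps^2)$ variables. Put
\[
\Delta\coloneqq\eps\,n^{m-5/2}\min\{n,\kappa\}\sqrt{\log n}.
\]
If $\Delta$ is below a positive constant depending only on $m$, then with probability at least $1-1/n$,
\[
|Y_0-X|_\infty=O(\Delta),\qquad|Y-X|_\infty=O\big(\kappa\eps\sqrt{\log n}\big).
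\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $X^*$ be a minimizer, and let $e^*=\langle A-X^*\rangle$. Then $|e^*|_\Omega=\operatorname{opt}(A)\le\eps$. Apply Lemma~\ref{lem:prop} to $(X^*,e^*)$. By Theorem~\ref{thm:kappa},
\[
E_2\le2\eps h_2\cdots h_m\le2\eps\,n^{m-2}\min\{n,\kappa+2\}<\tfrac12.
\]
So $|A-Y|_\Omega\le\operatorname{opt}(A)$. Then $|Y-X|_\Omega\le2\eps$, and \eqref{eq:kappaT} applies.

(ii) Each $z_m(j)$ is a signed sum of at most $2n$ noise values, taken from the witnesses along a path in $T_m$. An entry $\omega$ occurs at most twice in this sum, since only two edges of the path meet $\omega_m$. So $z_m(j)$ is a centered Gaussian variable with variance at most $4n\eps^2$. By a union bound, with probability at least $1-1/n$,
\[
|e|_\Omega=O\big(\eps\sqrt{\log n}\big),\qquad E_m=O\big(\eps\sqrt{n\log n}\big).
\]
On this event, $E_2\le h_2\cdots h_{m-1}E_m=O(\Delta)$, which is less than $\frac12$ for small $\Delta$. Lemma~\ref{lem:prop} gives $|Y_0-X|_\infty\le E_2$ and $|Y-X|_\Omega\le2|e|_\Omega$.
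\end{proof}

The same steps over $\R$ give the same bounds for the log-moduli. This proves the algorithmic half of Table~\ref{tab}. For Gaussian noise and unrestricted $\kappa$, the estimate to use is $Y_0$.

\section{The tradeoff between noise and running time}\label{sc:time}

Given a determinable $\Omega\subseteq[n]^m$, data $A$ and a tolerance $\eps$, the \emph{fitting problem} asks whether $\operatorname{opt}(A)\le\eps$. In this section $m\ge2$. For larger noise, we interrupt the growth of errors by guessing one bit after every $L$ steps.

\begin{theorem}\label{thm:branch}
For $0<\eps\le4^{-m}$, the fitting problem can be solved in time
\[
2^{O(n\eps^{1/(m-1)})}\,n^{O(1)}.
\]
When the answer is yes, a global minimizer is found in the same time.
\end{theorem}

\begin{proof}
Set
\[
L=\big\lfloor\tfrac14(4\eps)^{-1/(m-1)}\big\rfloor\ge1,\qquad F_k=2\eps(4L-1)^{m-k}.
\]
Then $F_1<\frac12$, and $F_k=2\eps+2(2L-1)\sum_{l>k}F_l$ for all $k$.

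In each $T_k$, choose the least populated residue class of depths modulo $L$. Call its vertices other than the root \emph{checkpoints}. There are at most $n/L$ of them, and every vertex is at most $L-1$ steps below a checkpoint or the root. Modify Step 2 by adding $LF_k$ or $-LF_k$ to $y_k(j')$ whenever $j'$ is a checkpoint. Run the algorithm for all choices of signs, and keep the best output. The number of runs is at most $2^{(m-1)n/L}$, and $1/L=O(\eps^{1/(m-1)})$.

Suppose that $\operatorname{opt}(A)\le\eps$. Let $X$ be a minimizer and $e=\langle A-X\rangle$. Define $z_k$ as before, including the same corrections, so that $y_k=x_k+z_k\bmod1$. We claim that the signs can be chosen so that $|z_k|\le LF_k$ at the root and at checkpoints, and $|z_k|\le(2L-1)F_k$ everywhere.

Assume the claim for the modes $l>k$, and go down $T_k$. Apart from corrections, $z_k$ changes by at most $F_k$ along an edge. This gives the bound at vertices that are not checkpoints. At a checkpoint, the uncorrected value has size at most $2LF_k$, and one of the two signs reduces it to at most $LF_k$. The claim follows.

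By \eqref{eq:Z}, this run has $|e-Z|_\Omega\le F_1<\frac12$. As in Lemma~\ref{lem:prop}(iii), its output satisfies $|A-Y|_\Omega\le|e|_\Omega=\operatorname{opt}(A)$.
\end{proof}

The running time is polynomial for $\eps=O((\log n/n)^{m-1})$. We now show that its exponent is optimal. We use the exponential time hypothesis (ETH) through the following consequence \cite{ipz}: $3$-colorability of connected graphs with $N$ edges cannot be decided in time $2^{o(N)}$. The reduction combines the counter of Example~\ref{ex:counter} with circular colorings \cite{vince}. For $m=2$, the fitting problem is a case of periodic event scheduling \cite{serafini}, whose connection with coloring is well known.

\begin{theorem}\label{thm:eth}
Let $\eps(n)\le4^{-m}$ be nonincreasing, rational and computable in time $n^{O(1)}$. Put $\tau(n)=n\,\eps(n)^{1/(m-1)}$, and suppose that $\tau(n)/\log n\to\infty$. Consider the fitting problem with tolerances $\eps\le\eps(n)$.
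\begin{enumerate}[(i)]
\item Under ETH, it cannot be solved in time $2^{o(\tau(n))}$.
\item If $\eps(n)\ge n^{-(m-1)+\delta}$ for some $\delta>0$ and all large $n$, it is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be a connected graph with $N$ edges, and let $L\ge1$. The vertices of $\Gamma$ are labels of mode $2$, and one of them is named $0$. Each mode $k\ge3$ also has a label $0$. For each edge $uv$, we build a separate gadget. It has a chain of labels $c_{k,0},\ldots,c_{k,L}$ in every mode $k\ge2$. Here
\[
c_{2,0}=u,\qquad c_{2,L}=v,\qquad c_{k,0}=0\quad(k\ge3),
\]
and all the other labels of the chains are new. For each $k\ge2$ and $t\in[L]$, take a new label $a$ of mode $1$, and observe two entries:
\begin{itemize}
\item $\omega$ has the labels $a$, $c_{k,t-1}$ and, if $k<m$, $c_{k+1,L}$;
\item $\omega'$ has the labels $a$ and $c_{k,t}$.
\end{itemize}
All other coordinates are $0$. All data are $0$, except that $A(\omega')=\frac12$ when $(k,t)=(2,1)$. Each pair witnesses the edge $c_{k,t-1}c_{k,t}$ of $H_k$. So the pattern is determinable, and it has at most $mLN$ labels in each mode.

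Normalize $x_k(0)=0$ for $k\ge3$. The label $a$ occurs only in $\omega$ and $\omega'$. Hence $x_1(a)$ can be chosen to fit both within $\eps$ if and only if
\[
\big|x_k(c_{k,t})-x_k(c_{k,t-1})-x_{k+1}(c_{k+1,L})-A(\omega')\big|\le2\eps,
\]
where the third term is absent for $k=m$. Put $\lambda_{m+1}=0$ and $\lambda_k=L(\lambda_{k+1}+2\eps)$. By downward induction on $k\ge3$, the values of $x_k(c_{k,L})$ allowed by the chains in modes $k,\ldots,m$ are exactly those of size at most $\lambda_k$. In the same way, the whole gadget can be fitted if and only if
\[
\big|x_2(v)-x_2(u)-\tfrac12\big|\le\lambda_2=2\eps(L+L^2+\cdots+L^{m-1}).
\]
Choose $\eps$ so that $\lambda_2=\frac16$. Then $\operatorname{opt}(A)\le\eps$ if and only if the vertices can be placed on $\T$ with adjacent vertices at distance at least $\frac13$. A $3$-coloring gives such a placement at the points $0,\frac13,\frac23$. Conversely, three half-open arcs of length $\frac13$ turn a placement into a $3$-coloring.

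Let $n$ be the least integer with $\tau(n)\ge2mN$. Take $L=\lfloor n/(mN)\rfloor$, and pad the pattern to $[n]^m$. Then $L\ge n/(2mN)\ge n/\tau(n)$, so $\eps\le L^{-(m-1)}\le\eps(n)$. For large $N$, we also have $\tau(n)\le2\tau(n-1)<4mN$, and hence $\log n=o(N)$. Thus the reduction takes time $2^{o(N)}$, which proves (i). Under the hypothesis of (ii), $n$ is polynomial in $N$.
\end{proof}

\section{Hardness on well conditioned patterns}\label{sc:lwe}

The instances in Theorem~\ref{thm:eth} are ill conditioned, so their data need not determine the tensor. We now construct hard instances whose data do determine it.

Let $s$ be uniform in $\Z_q^d$. An \emph{LWE sample} is a pair $(a,b)$, where $a$ is uniform in $\Z_q^d$ and
\[
b=a\cdot s/q+e\in\T,\qquad e\sim\mc N(0,d/q^2).
\]
Different samples share $s$ and are otherwise independent.

\begin{assume}\label{as:lwe}
Let $q=q(d)$ be an efficiently computable power of two with $d\le q\le d^{O(1)}$. No randomized polynomial time algorithm distinguishes $d^2+2d$ LWE samples from independent uniform pairs in $\Z_q^d\times\T$ with an advantage that is bounded below by a positive constant for all large $d$.
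\end{assume}

This is the standard decision LWE assumption. Its failure would give a polynomial time quantum algorithm that approximates the length of a shortest vector in every lattice within a polynomial factor \cite{prs,regev}.

We say that an algorithm \emph{weakly recovers} a class of instances if there is $c>0$ with the following property. For all large $n$ and every instance in the class, with probability at least $c$, it outputs nonzero $y_1,\ldots,y_m\in\C^n$ such that $\mc Y=y_1\otimes\cdots\otimes y_m$ satisfies
\[
|\mc Y^*\mc X|\ge c\,\|\mc X\|\,\|\mc Y\|.
\]
Here the inner product and the norm are Euclidean. In the Gaussian model, the probability includes the noise.

\begin{theorem}\label{thm:lwe}
Fix $m\ge3$ and rational numbers $0<\gamma\le1$ and $\delta>0$. Consider rank one tensors with entries of modulus one, observed on determinable patterns $\Omega\subseteq[n]^m$ with $\kappa(\Omega)\le n^\gamma$. Under Assumption~\ref{as:lwe}, no randomized polynomial time algorithm weakly recovers them in either of the following cases:
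\begin{enumerate}[(i)]
\item bounded noise with $\eps=n^{-(m-2+\gamma)+\delta}$;
\item Gaussian noise with $\eps=n^{-(m-5/2+\gamma)+\delta}$.
\end{enumerate}
\end{theorem}

The case $\gamma=1$ also gives the last row of Table~\ref{tab}. In the proof, counters in modes $3,\ldots,m$ multiply the secret by numbers up to about $n^{m-2}$, and paths in modes $1,2$ supply a further factor of about $n^\gamma$. Redundant relations make the pattern well conditioned and reveal nothing new about the secret. We borrow three standard devices: the normal form of LWE \cite{acps}, decoding by repeated halving \cite{mp}, and the cloning of Gaussian observations \cite{bbh}.

\subsection*{Construction of the pattern}
Let $n=d^C$, where $C$ is a fixed integer with $C\gamma\ge6$ and $C\delta\ge5m$. Let $L$ and $K$ be the largest powers of two with $L\le n/d^5$ and $K\le n^\gamma/d^5$. Put
\[
2^P=L^{m-2},\qquad q=2^PK,\qquad M=d(K+P).
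\]
Then $P=O(\log d)$ and $q\ge n^{m-2+\gamma}/(2d^5)^{m-1}$. For large $d$, it follows that
\begin{equation}\label{eq:noise}
d/q\le n^{-(m-2+\gamma)+\delta}.
\end{equation}
Also $q\ge KL\ge d^2/4$.

Take $d^2+2d$ samples. With probability greater than $\frac14$, the matrix $B$ whose rows are the first $d$ vectors $a$ is invertible modulo $2$, and hence modulo $q$. We assume that this holds. Replace $s$ by $Bs$, and each $a$ by $B^{-T}a$. The first $d$ samples become
\[
\beta_i=\sigma_i+e_i,\qquad\sigma_i\coloneqq s_i/q\in\T,\qquad i\in[d].
\]
The other vectors $a$ remain independent and uniform. Call the next $d^2$ samples $(a_t,b_t)$ the \emph{constraint samples}, and the last $d$ samples $(a'_t,b'_t)$ the \emph{test samples}. We represent coordinates of these vectors in $\{1,\ldots,q\}$.

We define $\Omega$ together with a \emph{value} for every label. The values define the true additive array $X$. They depend on $s$, while $\Omega$ does not. Each mode has a label $0$ of value $0$, and every other label belongs to just one mode. The symbol $[v,v',\ldots]$ denotes the index with the listed labels in their modes and $0$ elsewhere. We observe the \emph{base entry} $(0,\ldots,0)$ and the following entries.

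\smallskip
\noindent\emph{Chains.}
For $i\in[d]$, $3\le k\le m$ and $t\in[L]$, mode $k$ has a \emph{chain label} $c_{i,k,t}$ of value $tL^{m-k}\sigma_i$. Put $c_{i,k,0}=0$. For each such $(i,k,t)$, take a new label $f$ in mode $1$, of value $-tL^{m-k}\sigma_i$, and observe
\begin{equation}\label{eq:chain}
[f,c_{i,k,t-1},c_{i,k+1,L}],\qquad[f,c_{i,k,t}].
\end{equation}
For $k=m$, the label $c_{i,k+1,L}$ is omitted, and the first entry has value $-\sigma_i$. We call it a \emph{seed entry}. All other entries in \eqref{eq:chain} have value $0$.

For $0\le p\le P$, choose a chain label $g_{i,p}=c_{i,k,t}$ with $tL^{m-k}=2^p$. Every $w\in\{1,\ldots,q\}$ can be written as $\sum_{p=0}^Pw_p2^p$, with $w_p\in\{0,1\}$ for $p<P$ and $0\le w_P\le K$. Let $S_i(w)$ be the formal sum in which $g_{i,p}$ occurs $w_p$ times. It has at most $K+P$ terms, and its value is $w\sigma_i$.

\smallskip
\noindent\emph{Adders.}
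Let $S=\nu_1v_1+\cdots+\nu_rv_r$ be a formal sum of chain labels, with signs $\nu_j=\pm1$. Its \emph{adder} has new labels $f_1,\ldots,f_r$ in mode $1$ and $f'_1,\ldots,f'_r$ in mode $2$. With $f_0=0$, its entries for $j\in[r]$ are
\[
\begin{array}{lll}
{[f_{j-1},f'_j,v_j],}&{[f_j,f'_j]}&\text{if }\nu_j=1,\\[2pt]
{[f_{j-1},f'_j],}&{[f_j,f'_j,v_j]}&\text{if }\nu_j=-1.
\end{array}
\]
The value of $f_j$ is that of the $j$th partial sum. The value of $f'_j$ is chosen so that both entries vanish. A \emph{closed} adder has the additional entry $[f_r]$, whose value is that of $S$. We include closed adders for the following sums:
\begin{enumerate}
\item[(R1)] $c_{i,k,t}-S_i(tL^{m-k})$, for every chain label;
\item[(R2)] $g_{i,p}+g_{i,p}-g_{i,p+1}$, for $i\in[d]$ and $0\le p<P$;
\item[(R3)] $S_i(q)$, which consists of $K$ terms $g_{i,P}$, for $i\in[d]$;
\item[(R4)] $\sum_iS_i(a_{t,i})$, for every constraint sample.
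\end{enumerate}
The closing entry has value $0$ in (R1)--(R3), and value $a_t\cdot s/q$ in (R4). For every test sample, we include an adder for $\sum_iS_i(a'_{t,i})$ that is not closed. Every adder has at most $M$ terms, and those in (R1) have at most $P+1$.

\smallskip
\noindent\emph{Padding.}
The number of labels used so far in each mode is
\begin{equation}\label{eq:count}
O(dLP+d^2M)=O(n/d).
\end{equation}
Fill each mode $k\ge2$ up to $n$ labels with new labels $v$ of value $0$, and observe $[v]$. Fill mode $1$ with \emph{copies}, divided as evenly as possible among the $d$ test samples. A copy $f$ for sample $t$ has value $a'_t\cdot s/q$. It occurs in the single entry $[f,f'_r]$, where $f'_r$ is the last label in mode $2$ of the adder for that sample. All padding entries have value $0$.

\begin{lemma}\label{lem:cond}
The pattern $\Omega$ is determinable. With probability $1-o(1)$, it satisfies $\kappa(\Omega)\le21mPM$. This bound is at most $n^\gamma$ for large $d$.
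\end{lemma}

\begin{proof}
For $k\ge3$, the pairs \eqref{eq:chain} join all chain labels to $0$ in $H_k$. In $H_2$, each adder gives a path $0,f'_1,\ldots,f'_r$. Padding preserves connectivity, so $\Omega$ is determinable.

Fix a nonzero $s^*\in\Z_q^d$. Then $a_t\cdot s^*/q$ is uniform on a subgroup of $\T$ that contains $\frac12$. Since $|y|+|y+\frac12|=\frac12$ for all $y\in\T$, it has size at least $\frac14$ with probability at least $\frac12$. Therefore, with probability at least $1-q^d2^{-d^2}=1-o(1)$,
\begin{equation}\label{eq:sep}
\max_t|a_t\cdot s^*/q|\ge\tfrac14\quad\text{for all nonzero }s^*\in\Z_q^d.
\end{equation}
Assume \eqref{eq:sep}. Let $U$ be any additive $\T$-valued array, and put $\eta=|U|_\Omega$. If $\eta\ge1/(48M)$, then $|U|_\infty\le\frac12\le24M\eta$, and we are done. So assume that $\eta<1/(48M)$.

Write $x(v)$ for the summand of $U$ at a label $v$, normalized to vanish at the label $0$ of each mode $k\ge2$. Extend $x$ linearly to formal sums. The base entry gives $|x(f_0)|\le\eta$, and each step of an adder gives
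\begin{equation}\label{eq:step}
|x(f_j)-x(f_{j-1})-\nu_jx(v_j)|\le2\eta.
\end{equation}
Hence a closed adder with $r$ terms gives
\begin{equation}\label{eq:closed}
|x(S)|\le(2r+2)\eta\le4r\eta.
\end{equation}

We use a simple fact about $\T$: if $|Ny-y'|\le\alpha$ for a positive integer $N$, then $|y-\xi|\le\alpha/N$ for some $\xi$ with $N\xi=y'$. By (R3) and \eqref{eq:closed}, $x(g_{i,P})$ is within $4\eta$ of a point $\xi_{i,P}$ with $K\xi_{i,P}=0$. By (R2), we have $|2x(g_{i,p})-x(g_{i,p+1})|\le8\eta$. Downward induction on $p$ gives points $\xi_{i,p}$ with
\[
2\xi_{i,p}=\xi_{i,p+1},\qquad|x(g_{i,p})-\xi_{i,p}|\le8\eta.
\]
Thus $\xi_{i,p}=2^ps^*_i/q$ for some $s^*\in\Z_q^d$. By (R4), every constraint sample satisfies
\[
|a_t\cdot s^*/q|\le4M\eta+8M\eta<\tfrac14.
\]
So $s^*=0$ by \eqref{eq:sep}, and $|x(g_{i,p})|\le8\eta$ for all $i,p$.

By (R1), every chain label $v$ now has $|x(v)|\le4(P+1)\eta+8P\eta\le16P\eta$. By \eqref{eq:step}, every adder has
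\[
|x(f_j)|\le\eta+M(16P+2)\eta\le19PM\eta.
\]
Each $f'_j$ occurs in an entry $[f_j,f'_j]$ or $[f_{j-1},f'_j]$, so $|x(f'_j)|\le20PM\eta$. Each remaining label occurs in an observed entry together with just one label already bounded, apart from normalized zeros. So $|x(v)|\le21PM\eta$ for every label $v$, and $|U|_\infty\le21mPM\eta$.

Finally, $PM=O(dK\log d+d\log^2d)=o(n^\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
We first simulate the data. Assign $-\beta_i$ to the $L$ seed entries with index $i$. Assign $b_t$ to the closing entries of (R4), and $0$ to all other entries. The values $b'_t$ are not used. Suppose that the samples are LWE samples.

In case (i), all their errors have size at most $d/q$ with probability $1-o(1)$. By \eqref{eq:noise}, we then have a valid instance.

In case (ii), \eqref{eq:noise} and $L\le n$ give $\eps^2\ge Ld/q^2$. So the $L\times L$ matrix
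\[
\eps^2I-(d/q^2)\mathbf1\mathbf1^T
\]
is positive semidefinite. For each $i$, add an independent centered Gaussian vector with this covariance to the $L$ seed data. Their total error then has covariance $\eps^2I$. Add independent noise of variance $\eps^2-d/q^2$ to the closing entries of (R4). Add independent noise of variance $\eps^2$ to all other phases and to all log-moduli. Conditionally on $s$ and the vectors $a$, the result follows the Gaussian model exactly.

Now suppose that a polynomial time algorithm weakly recovers the instances, with constant $c$. Run it on these data, with its time bound enforced, and let $y=y_1$ be its first output vector. Define $w\in\C^n$ by $w_f=\exp(2\pi\sqrt{-1}\,b'_t)$ if $f$ is a copy for test sample $t$, and $w_f=0$ otherwise. We \emph{accept} if
\[
|y^*w|\ge\tfrac c2\sqrt n\,\|y\|.
\]
We reject otherwise, and also if $B$ is not invertible or there is no valid output.

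Consider LWE samples, and let $u_1$ be the first factor of the true tensor. By \eqref{eq:count}, all but $O(n/d)$ labels of mode $1$ are copies. With probability $1-o(1)$, the errors of the test samples are at most $d/q=o(1)$, and then $\|w-u_1\|=o(\sqrt n)$. The normalized correlation of two rank one tensors is the product of those of their factors. So a successful output has $|y^*u_1|\ge c\sqrt n\,\|y\|$, and it is accepted. By Lemma~\ref{lem:cond}, we accept with probability at least $c/4-o(1)$.

Now consider uniform samples. The $b'_t$ are then independent, uniform, and independent of $y$. Each test sample has at most $n/d$ copies. By the Cauchy--Schwarz inequality,
\[
\mathbb E\big[\,|y^*w|^2\mid y\,\big]
=\sum_{t=1}^d\Big|\sum_{f\text{ a copy for }t}y_f\Big|^2\le\frac nd\,\|y\|^2.
\]
By Markov's inequality, we accept with probability at most $4/(c^2d)$. This contradicts Assumption~\ref{as:lwe}.
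\end{proof}

The chains were needed only to make the pattern determinable. Without them, the modulus $q$ can be any power of two of polynomial size. To state the consequence, recall a definition from \cite{cifuentes}. Four distinct indices $\alpha^1,\ldots,\alpha^4$ form a \emph{square} if $\{\alpha^1_k,\alpha^2_k\}=\{\alpha^3_k,\alpha^4_k\}$ for all $k$. A pattern satisfies \emph{S-propagation} if every index can be reached from it by repeatedly adding the fourth corner of a square.

\begin{theorem}\label{thm:S}
Fix $m\ge3$, $\gamma>0$ and a positive integer $D$. Consider rank one tensors with entries of modulus one, observed on patterns $\Omega\subseteq[n]^m$ that satisfy S-propagation and $\kappa(\Omega)\le n^\gamma$. Under Assumption~\ref{as:lwe}, no randomized polynomial time algorithm weakly recovers them at noise level $\eps=n^{-D}$, in either noise model.
\end{theorem}

\begin{proof}
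We may assume that $\gamma\le1$. Take $n=d^C$ with $C\gamma\ge6$. Put $K=1$, and let $q=2^P$ be the least power of two with $q\ge n^{D+1}$. Replace the chains by labels $g_{i,p}$ in mode $3$, of values $2^p\sigma_i$ for $0\le p\le P$. The seed entries are now $[g_{i,0}]$, with data $\beta_i$. Omit (R1), and keep the rest of the construction.

The count $O(n/d)$ in \eqref{eq:count} still holds. The proof of the bound on $\kappa$ in Lemma~\ref{lem:cond} applies and gives $\kappa=O(d\log^2d)\le n^\gamma$. Since $d/q\le n^{-D}$, the simulation and the test in the preceding proof also apply, with one seed entry for each $i$.

It remains to check S-propagation. Start with the base entry. We list the other entries so that each contains at most one label not seen before. The seed entries come first. Next come the adders (R2), in increasing order of $p$. Their first two steps are listed in the order given, and they end with
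\[
[f_2,f'_3],\qquad[f_3],\qquad[f_3,f'_3,g_{i,p+1}].
\]
The other adders and the padding entries follow in their natural order.

Suppose that all indices made of labels already seen have been reached. Let the next entry $\omega$ have a new label $j$ in mode $k$, and let $j'$ be a label of that mode already seen. Consider any $\alpha\ne\omega$ with $\alpha_k=j$ whose other labels have been seen. Replacing $j$ by $j'$ in $\omega$ and $\alpha$ gives two indices that have been reached. Together with $\omega$ and $\alpha$, they form a square. So $\alpha$ is reached, and induction completes the proof.
\end{proof}

\section{Conclusions}

Determinability limits the amplification of noise to $O(n^{m-1})$, and this makes complex rank one completion tractable at inverse polynomial noise levels. We identified these levels for bounded and Gaussian noise, in terms of the order and the condition number, and found the running time needed for a best fit at larger noise. The algorithms and the bound on the condition number are unconditional. The lower bounds assume ETH or the hardness of LWE, and they concern the worst pattern in each class. They apply to every efficient method run on complex data, including singular vector recursions and semidefinite relaxations of a fixed level.

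\end{document}
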